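\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{de}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PT}{\mathfrak{P}_{\Theta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Semimartingale Transport with Anticipating Costs]{Semimartingale Optimal Transport with Anticipating Costs: A Dichotomy and a Look-Ahead Threshold}
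\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Anticipating cost; equivalence of L\'evy laws; filtration shrinkage; Kantorovich duality; semimartingale optimal transport.}
\subjclass[2020]{49Q22, 60G44, 60G51, 60G30, 93E20.}

\begin{abstract}
We determine how far existence and Kantorovich duality for semimartingale optimal transport extend to running costs that depend on the future of the path. The characteristics range over a closed convex set $\Theta$ of L\'evy triplets satisfying boundedness and small-jump conditions. The cost is nonnegative, lower semicontinuous, and convex in the characteristics. The theorems of Tan--Touzi and Hou--Liu are stated without requiring it to be adapted. We prove that existence and duality hold together for all such costs if and only if no two distinct triplets in $\Theta$ generate equivalent L\'evy laws. Otherwise there is a bounded continuous counterexample that looks an arbitrarily short time ahead. It has no optimiser for a controlled Brownian drift, and it has a duality gap for a controlled Poisson intensity.

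When the L\'evy laws are all equivalent and obey a $\chi^2$-bound, strong convexity restores the theory. For a $\kappa$-strongly convex cost whose slope anticipates only the position $\delta$ ahead, with Lipschitz constant $K$, it suffices that $2K\delta(1+C_\Theta\sqrt\delta)\le\kappa$. In a Brownian and a Poisson model there are counterexamples whenever $K\delta(2-\delta)>\kappa$, so the constant $2$ is sharp as $\delta\to0$.
\end{abstract}

\maketitle

\section{Introduction}
Two facts underlie the Monge--Kantorovich problem. For a nonnegative lower semicontinuous cost an optimal coupling exists, and the optimal value equals that of a dual problem over potentials~\cite{Villani}. Semimartingale optimal transport asks for the same two facts when the mass is carried by a stochastic process and the cost is charged on its local dynamics.

Mikami and Thieullen~\cite{MT} proved them for a Brownian motion with controlled drift. Tan and Touzi~\cite{TT} allowed a controlled diffusion coefficient and a path-dependent cost. Liu and Neufeld~\cite{LN} added jumps, and Hou and Liu~\cite{HL} recently dispensed with regularity of the cost in time. In this last form the problem reads
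\[
V(\mu_0,\mu_1)=\inf_{\PP}\ \E^{\PP}\Bigl[\int_0^1L(t,X,\theta_t^{\PP})\,\dd t\Bigr].
\]
Here $\PP$ runs over the laws with marginals $\mu_0,\mu_1$ under which the differential characteristics $\theta^{\PP}=(b^{\PP},c^{\PP},F^{\PP})$ of $X$, computed in the filtration of $X$, lie in a convex set $\Theta$.

The cost at time $t$ is evaluated on the whole path, and neither \cite{TT} nor \cite{HL} requires it to be adapted. This generality is natural: it covers effort that is paid for at a price fixed later, or only on an event observed later. Tan and Touzi point it out after their Assumption~3.1 and suggest conditioning to return to the adapted case. The conditioned cost, however, depends on $\PP$. Both papers find an optimiser in a larger filtration and project it onto the filtration of $X$ by Jensen's inequality; see \cite[Proposition~3.11(ii)]{TT} and \cite[Lemma~3.1(3)]{HL}. For an anticipating cost this step can fail, and so can the theorems. We ask exactly when they survive. Throughout, $\Theta$ is closed and convex and satisfies the boundedness and small-jump conditions of~\cite{LN,HL}.

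Our first result is a dichotomy (Theorem~\ref{main}). Existence and duality hold together for all nonnegative, lower semicontinuous costs that are convex in $\theta$ if and only if no two distinct triplets in $\Theta$ generate equivalent L\'evy laws. More precisely, a continuous affine function $\pi(\theta)$ may be coupled freely with the future if and only if it takes equal values at equivalent triplets. For sufficiency we show that this condition, which involves only pairs of L\'evy processes, makes $\pi(\theta_t)$ independent of the filtration for every semimartingale with characteristics in $\Theta$. For necessity we construct, for every $\Theta$ and $\pi$ violating the condition, a bounded continuous counterexample with arbitrarily short look-ahead (Theorem~\ref{counter}). In particular, Theorems~2.5 and~2.6 of~\cite{HL} and the attainment statement in \cite[Theorem~3.6]{TT} need an additional hypothesis. Their versions for adapted costs are not contradicted.

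Our second result measures how much anticipation is tolerated on the bad side of the dichotomy (Theorem~\ref{threshold}). Suppose that the L\'evy laws are all equivalent and satisfy a $\chi^2$-bound. Let the cost be $\kappa$-strongly convex in $\theta$, and let its slope depend on the future only through $X_{t+\delta}$, with Lipschitz constant $K$. Then existence and duality hold if $2K\delta(1+C_\Theta\sqrt\delta)\le\kappa$, for an explicit $C_\Theta$. For a Brownian drift in $[-1,1]$ and for a Poisson intensity in $[1,3]$, they cannot both be guaranteed once $K\delta(2-\delta)>\kappa$. In these two models the critical constant is therefore $K\sim\kappa/(2\delta)$ as $\delta\to0$.

Several ingredients are borrowed. The passage through an enlarged space is that of \cite{TT,LN}, and the use of Balder's theory to avoid time regularity is that of~\cite{HL}. Our condition on $\pi$ is a version of the identifiability of functions of L\'evy triplets studied by A\"it-Sahalia and Jacod~\cite[Definition~2]{AJ}. For $\pi=c$, independence of the filtration is the classical pathwise nature of quadratic variation; see~\cite{NN}. Bounding relative entropy by a filtering error, as in Section~\ref{sec5}, goes back to Duncan~\cite{Duncan}. Anticipation by the \emph{controller}, studied for instance in \cite{ABZ,BDR}, is a different problem: here only the cost sees the future.

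Section~\ref{sec2} fixes the setting, gives an explicit duality gap, and states the dichotomy. Section~\ref{sec3} proves its positive half, and Section~\ref{sec4} constructs the counterexamples. Section~\ref{sec5} treats strongly convex costs. Section~\ref{sec6} applies the criterion to standard models.

\section{The transport problem with an anticipating cost}\label{sec2}
We use the notation of \cite{LN,HL}. Let $\Omega=\mathbb{D}([0,1],\R^d)$ carry the $J_1$-topology, the canonical process $X$ and its raw filtration $\mathbb{F}=(\cF_t)$. Fix a bounded continuous truncation function $h$. L\'evy measures are topologised by the bounded continuous functions vanishing near $0$. A L\'evy triplet $\theta=(b,c,F)$ has generator and symbol
\begin{align*}
\sL^\theta f(x)&=b\cdot Df(x)+\tfrac12c\cdot D^2f(x)+\int\bigl(f(x+z)-f(x)-Df(x)\cdot h(z)\bigr)F(\dd z),\\
\psi_\theta(\xi)&=ib\cdot\xi-\tfrac12\xi\cdot c\xi+\int\bigl(e^{i\xi\cdot z}-1-i\xi\cdot h(z)\bigr)F(\dd z).
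\end{align*}
The next assumption is in force throughout the paper.
\begin{ass}\label{AT}
The set $\Theta$ of L\'evy triplets is nonempty, closed and convex, and
\[
\sup_{\Theta}\Bigl\{|b|+|c|+\int(|z|^2\wedge|z|)\,F(\dd z)\Bigr\}<\infty,\qquad
\lim_{r\downarrow0}\sup_{\Theta}\int_{|z|\le r}|z|^2F(\dd z)=0.
\]
\end{ass}
Let $\PT$ be the set of laws $\PP$ under which $X$ is an $\mathbb{F}$-semimartingale with $\Theta$-valued differential characteristics $\theta^{\PP}$, which we take $\mathbb{F}$-predictable. We write $\PT(\mu_0)$ and $\PT(\mu_0,\mu_1)$ when the law of $X_0$, or those of $X_0$ and $X_1$, are prescribed. Under these laws $X$ has integrable increments and no fixed time of discontinuity. The set $\PT$ is convex, $\Theta$ is compact, and $\{\PP\in\PT:\PP\circ X_0^{-1}\in\mathcal K\}$ is weakly compact for every compact $\mathcal K\subseteq\mathcal P(\R^d)$; see \cite[Theorem~2.5]{LN} and \cite[Remark~2.3]{HL}.

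By Assumption~\ref{AT}, each map $\theta\mapsto\psi_\theta(\xi)$ is continuous and affine on $\Theta$. Listing these maps for rational $\xi$, with rapidly decreasing weights, identifies $\Theta$ with a compact convex subset of a separable real Hilbert space $(H,|\cdot|_H)$. Conditional expectations of $\Theta$-valued variables are taken in $H$. They lie in $\Theta$, commute with continuous affine maps, and satisfy Jensen's inequality for lower semicontinuous convex functions.

\begin{ass}\label{AL}
The cost $L:[0,1]\times\Omega\times\Theta\to[0,\infty)$ is Borel, and is convex and lower semicontinuous in $\theta$. For each $\omega$ and almost every $t$, the function $L(t,\cdot,\cdot)$ is lower semicontinuous at every point of $\{\omega\}\times\Theta$.
\end{ass}
This is slightly weaker than \cite[Assumption~2.4]{HL}; the exceptional times accommodate costs that involve $\omega_t$. We call $L$ \emph{adapted} if $L(t,\omega,\theta)$ depends on $\omega$ only through $\omega|_{[0,t]}$. Define
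\begin{gather*}
J(\PP)=\E^{\PP}\Bigl[\int_0^1L(t,X,\theta^{\PP}_t)\,\dd t\Bigr],\qquad V(\mu_0,\mu_1)=\inf_{\PT(\mu_0,\mu_1)}J,\\
\cV(\mu_0,\mu_1)=\sup_{\lambda_1\in C_b(\R^d)}\Bigl\{\int\lambda_0\,\dd\mu_0-\int\lambda_1\,\dd\mu_1\Bigr\},
\end{gather*}
where $\lambda_0(x)=\inf_{\PP\in\PT(\delta_x)}\{J(\PP)+\E^{\PP}[\lambda_1(X_1)]\}$.

\begin{de}
The problem is \emph{well posed} if $V$ is convex and lower semicontinuous, $V=\cV$, and the infimum defining $V$ is attained whenever it is finite.
\end{de}
These are the conclusions of \cite[Theorems~2.5 and~2.6]{HL}. All our counterexamples use the following bounds. If $\PP^\pm\in\PT(\delta_0)$ have terminal laws $\mu^\pm$ and $\mu_1=\frac12(\mu^++\mu^-)$, then $\PT(\delta_0,\mu_1)\ne\emptyset$ and
\begin{equation}\label{mid}
\inf_{\PT(\delta_0)}J\le\cV(\delta_0,\mu_1)\le\tfrac12J(\PP^+)+\tfrac12J(\PP^-).
\end{equation}
For the first inequality take $\lambda_1=0$. For the second, average the two bounds $\lambda_0(0)\le J(\PP^\pm)+\int\lambda_1\,\dd\mu^\pm$.

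\begin{ex}\label{gap}
Let $d=1$, $F_0=(\sqrt2\,\delta_1+\delta_{-\sqrt2})/(1+\sqrt2)$, and
\[
\Theta=\Bigl\{\theta^a=a\Bigl(\int h\,\dd F_0,0,F_0\Bigr):0\le a\le1\Bigr\},\qquad
L(t,\omega,\theta^a)=a\Bigl(1-\sup_{s\le1}|\omega_s-\omega_0|\Bigr)^+.
\]
The cost is bounded, continuous and affine in $\theta$. Under $\PP\in\PT(\delta_0)$ the process $X$ is a piecewise constant martingale. Since $\sqrt2$ is irrational, $X_1=0$ exactly when there is no jump. Off this event the cost vanishes. On it the intensity is a deterministic function $a(t)$, and its probability is $p=\exp(-\int_0^1a(t)\,\dd t)$. Hence, for every reachable $\mu_1$,
\[
V(\delta_0,\mu_1)=-p\log p,\qquad p=\mu_1(\{0\}),
\]
which is strictly concave in $p$. Applying \eqref{mid} to the constant intensities $0$ and $1$ gives $p=(1+e^{-1})/2$ and
\[
\cV(\delta_0,\mu_1)\le\frac1{2e}<\frac14<V(\delta_0,\mu_1).
\]
So convexity and duality fail under the hypotheses of \cite[Theorems~2.5 and~2.6]{HL}, even for martingales.
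\end{ex}

To describe when this can happen, write $\theta\sim\theta'$ if $c=c'$, the measures $F,F'$ are equivalent, and $Y=\dd F'/\dd F$ satisfies
\begin{equation}\label{equiv}
\int(\sqrt Y-1)^2\,\dd F<\infty,\qquad b'-b-\int h\,(Y-1)\,\dd F\in c\R^d.
\end{equation}
By \cite[Theorem~33.1]{Sato}, this holds exactly when the two L\'evy processes have equivalent laws on all bounded time intervals.

\begin{de}
Let $\pi:\Theta\to\R^{\mathbb N}$ be continuous and affine. It is \emph{identifiable} if $\pi(\theta)=\pi(\theta')$ whenever $\theta,\theta'\in\Theta$ and $\theta\sim\theta'$. The class $\mathscr C(\pi)$ consists of the costs $L_0+L_1$, where $L_0,L_1$ satisfy Assumption~\ref{AL}, $L_0$ is adapted, and $L_1$ depends on $\theta$ only through $\pi(\theta)$.
\end{de}
If $\pi$ is injective, for instance the list of the values of the symbol at rational points, then $\mathscr C(\pi)$ contains every cost satisfying Assumption~\ref{AL}.

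\begin{de}
A \emph{$\Theta$-system} is a probability space with measure $\QQ$ and a filtration $\mathbb G=(\cG_t)$ satisfying the usual conditions, together with a $\mathbb G$-semimartingale $X$ whose differential characteristics $(\theta_t)$ in $\mathbb G$ are $\Theta$-valued.
\end{de}
For a $\Theta$-system, $\PP$ denotes the law of $X$ and $(\cF^X_t)$ the filtration generated by $X$. Lemma~\ref{proj} below shows that $\PP\in\PT$, and we put $\hat\theta_t=\theta^{\PP}_t(X)$.

\begin{thm}\label{main}
Let $\Theta$ satisfy Assumption~\ref{AT}, and let $\pi:\Theta\to\R^{\mathbb N}$ be continuous and affine. The following are equivalent.
\begin{itemize}
\item[(i)] The map $\pi$ is identifiable.
\item[(ii)] In every $\Theta$-system, $\pi(\theta_t)=\pi(\hat\theta_t)$ holds $\QQ\times\dd t$-a.e.
\item[(iii)] The problem is well posed for every $L\in\mathscr C(\pi)$.
\end{itemize}
In particular, the problem is well posed for all costs satisfying Assumption~\ref{AL} if and only if $\Theta$ contains no two distinct equivalent triplets.
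\end{thm}

Section~\ref{sec3} proves (i)$\Rightarrow$(ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(i) follows from the next theorem, which is proved in Section~\ref{sec4}.

\begin{thm}\label{counter}
In the setting of Theorem~\ref{main}, let $\theta^\pm=(b^\pm,c^\pm,F^\pm)\in\Theta$ satisfy $\theta^+\sim\theta^-$ and $\pi(\theta^+)\ne\pi(\theta^-)$, and let $\delta>0$. There are a bounded, jointly continuous cost $L\in\mathscr C(\pi)$ and a law $\mu_1$ with $V(\delta_0,\mu_1)<\infty$ such that
\begin{equation}\label{fail}
J(\PP)>\cV(\delta_0,\mu_1)\qquad\text{for every }\PP\in\PT(\delta_0,\mu_1).
\end{equation}
The cost is uniformly Lipschitz in $t$, and at time $t$ it depends on the path only up to time $t+\delta$. Moreover:
\begin{itemize}
\item[(1)] If $c^+\ne0$ or $F^+(\R^d)=\infty$, then $V(\delta_0,\mu_1)=\cV(\delta_0,\mu_1)$ and there is no optimiser.
\item[(2)] If there is $\Lambda<\infty$ such that every triplet in $\Theta$ has $c=0$, $F(\R^d)\le\Lambda$ and $b=\int h\,\dd F$, then $V(\delta_0,\mu_1)>\cV(\delta_0,\mu_1)$.
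\end{itemize}
\end{thm}
Outside cases (1) and (2) we do not determine which of attainment and duality fails.

\section{Invariance of the characteristics and well-posedness}\label{sec3}
Subsection~\ref{sub31} reduces well-posedness to a single inequality, which says that shrinking the filtration does not increase the cost. This reduction follows \cite{TT,LN,HL}; we include it to show that adaptedness is needed nowhere else. Subsection~\ref{sub32} proves the inequality for identifiable $\pi$.

\subsection{Enlarged filtrations}\label{sub31}
By \cite[Theorem~II.2.42]{JS}, a c\`adl\`ag adapted process $X$ is a semimartingale with given $\Theta$-valued predictable differential characteristics $(\theta_t)$ if and only if
\begin{equation}\label{Mxi}
M^\xi_t=e^{i\xi\cdot X_t}-\int_0^te^{i\xi\cdot X_r}\psi_{\theta_r}(\xi)\,\dd r
\end{equation}
is a martingale for every $\xi$. By continuity, rational $\xi$ suffice.

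\begin{lem}\label{proj}
Let $X$ be c\`adl\`ag and adapted, let $(\theta_t)$ be predictable and $\Theta$-valued, and suppose that every $M^\xi$ is a martingale on $[s,1]$. There is an $\mathbb F$-predictable $\Theta$-valued process $\vartheta$ on $\Omega$ with $\vartheta_t(X)=\E[\theta_t\mid\cF^X_t]$ for a.e.\ $t$. With $\vartheta(X)$ in place of $\theta$, the processes \eqref{Mxi} are $(\cF^X_t)$-martingales on $[s,1]$.

In particular, in a $\Theta$-system we have $\PP\in\PT$ and $\hat\theta_t=\E[\theta_t\mid\cF^X_t]$ for a.e.\ $t$.
\end{lem}
\begin{proof}
Take the predictable projection of $\theta$ on the filtration of $X$, and note that $X_t=X_{t-}$ a.s.\ for all but countably many $t$. Let $s\le r<t$, and let $\varphi$ be bounded and $\cF^X_r$-measurable. By Fubini's theorem and the tower property, replacing $\theta$ by $\vartheta(X)$ does not change $\E[\varphi(M^\xi_t-M^\xi_r)]=0$.
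\end{proof}

\begin{prop}\label{reduce}
Let $L$ satisfy Assumption~\ref{AL}. Suppose that every $\Theta$-system satisfies
\begin{equation}\label{PI}
J(\PP)\le\E^{\QQ}\Bigl[\int_0^1L(t,X,\theta_t)\,\dd t\Bigr].
\end{equation}
Then the problem is well posed.
\end{prop}
\begin{proof}
\noindent\textit{Convexity of $J$:} Choose one of two laws in $\PT$ at random, and include the choice in $\cG_0$. The resulting $\Theta$-system has the mixed law and the averaged cost. So \eqref{PI} shows that $J$ is convex.

\noindent\textit{The pathwise functional:} Let $\mathbb U$ be the set of $\Theta$-valued elements of $L^2([0,1];H)$. It is compact and metrisable in the weak topology. We claim that $I(\omega,\vartheta)=\int_0^1L(t,\omega,\vartheta_t)\,\dd t$ is lower semicontinuous on $\Omega\times\mathbb U$.

Let $(\omega^n,\vartheta^n)\to(\omega,\vartheta)$. Pass to a subsequence along which $I(\omega^n,\vartheta^n)$ tends to its lower limit and $\dd t\,\delta_{\vartheta^n_t}(\dd\theta)$ converges weakly to some $\dd t\,\mathsf m_t(\dd\theta)$. The barycentre of $\mathsf m_t$ is $\vartheta_t$ for a.e.\ $t$. Put
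\[
L^{(k)}(t,\theta)=\inf\bigl\{L(t,\omega',\theta):\omega'\in\{\omega,\omega^k,\omega^{k+1},\dots\}\bigr\}.
\]
This function is Borel. The infimum is over a compact set whose only possible accumulation point is $\omega$. Hence, for a.e.\ $t$, $L^{(k)}(t,\cdot)$ is lower semicontinuous and increases to $L(t,\omega,\cdot)$. The integral of a nonnegative Borel function that is lower semicontinuous in $\theta$ is lower semicontinuous along such sequences of Young measures~\cite{Balder}. Therefore
\[
\lim_nI(\omega^n,\vartheta^n)\ge\int_0^1\!\!\int L^{(k)}(t,\theta)\,\mathsf m_t(\dd\theta)\,\dd t .
\]
Letting $k\to\infty$ and using Jensen's inequality proves the claim.

\noindent\textit{Lower semicontinuity of $J$:} Let $\PP^n\to\PP$ in $\PT$. Along a subsequence realising $\liminf J(\PP^n)$, the laws of $(X,\theta^{\PP^n})$ converge to a law $\QQ$ on $\Omega\times\mathbb U$. Let $\mathbb G$ be the usual augmentation of the filtration generated by $X$ and $A_t=\int_0^t\vartheta_r\,\dd r$. The left derivative of $A$ provides a predictable $\Theta$-valued version of $\vartheta$.

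For rational $\xi$, the integral in \eqref{Mxi} is bounded and continuous on $\Omega\times\mathbb U$. Thus the identities $\E[\varphi(M^\xi_t-M^\xi_r)]=0$ pass to $\QQ$ when $\varphi$ is a bounded continuous function of $(X,A)$ at finitely many times up to $r$, and all times avoid the countably many fixed discontinuities under $\QQ$. By right-continuity, $M^\xi$ is a $\mathbb G$-martingale. We have obtained a $\Theta$-system, so
\[
J(\PP)\le\E^{\QQ}[I]\le\liminf_nJ(\PP^n).
\]

\noindent\textit{Conclusion:} By the compactness recalled in Section~\ref{sec2}, $V$ is lower semicontinuous and is attained when finite. It is convex because $J$ is. The Fenchel--Moreau theorem, applied to $V(\mu_0,\cdot)$, gives
\[
V(\mu_0,\mu_1)=\sup_{\lambda_1\in C_b}\Bigl\{\inf_{\PP\in\PT(\mu_0)}\bigl(J(\PP)+\E^{\PP}[\lambda_1(X_1)]\bigr)-\int\lambda_1\,\dd\mu_1\Bigr\}.
\]
It remains to identify the inner infimum with $\int\lambda_0\,\dd\mu_0$, as in \cite[Lemma~3.5]{TT}. Conditioning on $X_0$ does not change the characteristics, so $J(\PP)=\int J(\PP(\cdot\mid X_0=x))\,\mu_0(\dd x)$. This gives one inequality. For the other, $\PT$ is Borel and $\theta^{\PP}_t(\omega)$ has a version that is jointly measurable in $(\PP,t,\omega)$ by \cite[Theorem~2.6]{NN}. So $\lambda_0$ is universally measurable and has universally measurable $\varepsilon$-optimal selections \cite[Propositions~7.47 and~7.50]{BS}, which we integrate against $\mu_0$.
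\end{proof}

\subsection{Proof of the positive half of Theorem~\ref{main}}\label{sub32}
The idea is to reveal the additional information one event at a time. Conditioning on an event is a bounded change of measure, and such a change cannot move an identifiable function of the characteristics.

\begin{lem}\label{girs}
Let $\PP\in\PT$ have differential characteristics $(b,c,F)$, and let $\PP'\ll\PP$ have a bounded density. Under $\PP'$, the process $X$ has differential characteristics $(b',c,YF)$ such that, $\PP'\times\dd t$-a.e.,
\[
\int(Y-1)^2\,\dd F<\infty,\qquad b'-b-\int h\,(Y-1)\,\dd F\in c\R^d.
\]
\end{lem}
\begin{proof}
Let $Z$ be the density process and $\mu^X$ the jump measure of $X$. Girsanov's theorem \cite[Theorem~III.3.24]{JS} gives everything except the square integrability. It also states that $Z_-(Y-1)$ is the conditional expectation of $\Delta Z$, under the measure $\PP(\dd\omega)\mu^X(\omega;\dd t,\dd z)$, given the predictable $\sigma$-field and $z$. By Jensen's inequality and the boundedness of the martingale $Z$,
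\[
\E^{\PP}\int_0^1\!\!\int Z_{t-}^2(Y_t-1)^2\,\dd F_t\,\dd t\le\E^{\PP}\sum_{t\le1}(\Delta Z_t)^2<\infty .
\]
Finally, $Z_->0$ holds $\PP'$-a.s.
\end{proof}

\begin{proof}[Proof of {\rm(i)}$\Rightarrow${\rm(ii)}]
Take a $\Theta$-system, a time $s<1$, and $A\in\cG_s$ with $\QQ(A)>0$. Let $\QQ_A=\QQ(\cdot\mid A)$, and let $\PP_A$ be the law of $X$ under $\QQ_A$. Then $\PP_A\le\PP/\QQ(A)$, so Lemma~\ref{girs} describes the characteristics $\theta'=(b',c,YF)$ of $\PP_A$ in terms of $\theta^{\PP}=(b,c,F)$.

The processes $M^\xi$ remain martingales on $[s,1]$ under $\QQ_A$. By Lemma~\ref{proj} and the uniqueness of the canonical decomposition of $e^{i\xi\cdot X}$,
\[
\theta'_t(X)=\E^{\QQ_A}[\theta_t\mid\cF^X_t]\in\Theta\qquad\text{for a.e.\ }t>s.
\]
For these times the midpoint $\theta''=\frac12(\theta^{\PP}+\theta')$ belongs to $\Theta$. Its L\'evy measure has density $Y''=\frac12(1+Y)>0$ with respect to $F$, and $(\sqrt{Y''}-1)^2\le(Y-1)^2$. Hence $\theta''\sim\theta^{\PP}$ by \eqref{equiv}. Identifiability gives $\pi(\theta'')=\pi(\theta^{\PP})$, and therefore $\pi(\theta')=\pi(\theta^{\PP})$, $\PP_A\times\dd t$-a.e.\ on $(s,1]$.

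Taking $\QQ_A$-expectations coordinatewise, we obtain
\[
\E^{\QQ}\bigl[\mathbf 1_A\bigl(\pi(\theta_t)-\pi(\hat\theta_t)\bigr)\bigr]=0\qquad\text{for a.e.\ }t>s.
\]
Since $s$ and $A$ are arbitrary, each coordinate of $\int_0^\cdot(\pi(\theta_t)-\pi(\hat\theta_t))\,\dd t$ is a $\mathbb G$-martingale. It has Lipschitz paths, so it vanishes.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}$\Rightarrow${\rm(iii)}]
Let $L=L_0+L_1\in\mathscr C(\pi)$. By (ii), $L_1(t,X,\hat\theta_t)=L_1(t,X,\theta_t)$ a.e. The function $L_0(t,X,\cdot)$ is $\cF^X_t$-measurable, so Lemma~\ref{proj} and Jensen's inequality give $\E[L_0(t,X,\hat\theta_t)]\le\E[L_0(t,X,\theta_t)]$ for a.e.\ $t$. Thus \eqref{PI} holds, and Proposition~\ref{reduce} applies.
\end{proof}

\section{Non-attainment and duality gaps}\label{sec4}
This section proves Theorem~\ref{counter}. We build a cost that rewards committing to $\theta^+$ or $\theta^-$ at time $0$ and confirming that choice afterwards. Exactly two laws do this optimally. Mixing them would require a coin that can be read from the path at time $0+$, which the equivalence of $\theta^+$ and $\theta^-$ forbids.

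\subsection{Construction of the cost}
Rescaling a coordinate of $\pi$, we find a continuous affine $u:\Theta\to\R$ that is a function of $\pi$ and satisfies $u(\theta^\pm)=\pm1$. For $|v|\le1$ put $\theta^v=\frac{1+v}2\theta^++\frac{1-v}2\theta^-$, and define
\[
\rho(\theta)=\min_{|v|\le1}\bigl(|\theta-\theta^v|_H+|u(\theta)-v|\bigr).
\]
This function is convex and continuous. For the minimising $v$ we have $\rho(\theta)-|u(\theta)|\ge|\theta-\theta^v|_H-|v|$. Consequently
\begin{equation}\label{pen}
\rho(\theta)+1-u(\theta)y\ge0\qquad\text{for }(\theta,y)\in\Theta\times[-1,1],
\end{equation}
with equality exactly at $(\theta^+,1)$ and $(\theta^-,-1)$.

Choose $\xi$ with $\psi_{\theta^+}(\xi)\ne\psi_{\theta^-}(\xi)$, and write $\psi_\pm=\psi_{\theta^\pm}(\xi)$ and $\psi_0=\psi_{\theta^0}(\xi)$. Fix $\tau>0$ with
\[
\tau\le\tfrac13,\qquad 2\tau\le\delta,\qquad\tau\sup_\Theta|\psi_\theta(\xi)|<1 .
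\]
Then $0<2\tau|\psi_+-\psi_-|<2\pi$, so $e^{2\tau\psi_+}\ne e^{2\tau\psi_-}$. Let $\mathfrak R$ be the set of laws of $X|_{[0,\tau]}$ under the elements of $\PT(\delta_0)$.

\begin{lem}\label{expose}
There are $R^\pm\in\mathfrak R$ and a bounded functional $g$ of paths on $[0,\tau]$ with the following properties.
\begin{itemize}
\item[(1)] The map $G(\omega)=g\bigl((\omega_{\tau+s}-\omega_\tau)_{s\le\tau}\bigr)$ is continuous on $\Omega$, and so is $\omega\mapsto g(\omega|_{[0,\tau]})$.
\item[(2)] For $R\in\mathfrak R$ we have $|\E^R[g]|\le1$, and $\E^R[g]=\pm1$ if and only if $R=R^\pm$.
\item[(3)] The numbers $r^\pm=\E^{R^\pm}[e^{i\xi\cdot X_\tau}]$ satisfy $e^{\tau\psi_+}r^+\ne e^{\tau\psi_-}r^-$.
\end{itemize}
\end{lem}
\begin{proof}
Let $(f_j)$ list the cosines and sines of $\int_0^\tau\varphi(s)\cdot\omega_s\,\dd s$, where $\varphi$ runs over a countable dense subset of the continuous functions with integral zero. These functionals are unchanged by adding a constant to the path, and are continuous under bounded a.e.\ convergence. Hence $\mathsf e(R)=(2^{-j}\E^R[f_j])_j$ ranges over a compact subset of $\ell^2$. The vector $\mathsf e(R)$ determines the law of the path in $L^2([0,\tau])$ modulo constants. Since the path starts at $0$, is c\`adl\`ag and a.s.\ does not jump at $\tau$, it determines $R$.

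Choose $R^\pm$ so that $\mathsf a=\mathsf e(R^+)-\mathsf e(R^-)$ has maximal norm. This norm is positive because $\theta^+\ne\theta^-$. By the Cauchy--Schwarz inequality, $\langle\mathsf a,\mathsf e(R)-\mathsf e(R^-)\rangle\le|\mathsf a|^2$, with equality only for $R=R^+$. Likewise $R^-$ is the only minimiser of $\langle\mathsf a,\mathsf e(R)\rangle$. So an affine function $g$ of $\sum_j2^{-j}\mathsf a_jf_j$ satisfies (1) and (2).

By \eqref{Mxi} we have $|r^\pm-1|<1$, so $r^\pm\ne0$. If both $e^{\tau\psi_+}r^+=e^{\tau\psi_-}r^-$ and $e^{\tau\psi_+}r^-=e^{\tau\psi_-}r^+$ held, their product would give $e^{2\tau\psi_+}=e^{2\tau\psi_-}$. Thus (3) holds after replacing $(R^+,R^-,g)$ by $(R^-,R^+,-g)$ if necessary.
\end{proof}

With $C=\sup|u|\cdot\sup|G|$, define
\begin{equation}\label{cost}
L(t,\omega,\theta)=(\tau-t)^+\bigl(\rho(\theta)+C-u(\theta)G(\omega)\bigr)+(t-2\tau)^+|\theta-\theta^0|_H .
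\end{equation}
This cost belongs to $\mathscr C(\pi)$, with $L_1=(\tau-t)^+(C-uG)$. It has the regularity and the look-ahead stated in Theorem~\ref{counter}.

\subsection{Proof of Theorem~\ref{counter}}
Let $\PP^\pm$ be the law of the path that starts at $0$ and is made of three independent pieces: a L\'evy process with triplet $\theta^\pm$ on $[0,\tau]$, increments with law $R^\pm$ on $[\tau,2\tau]$, and a L\'evy process with triplet $\theta^0$ on $[2\tau,1]$.

\begin{lem}\label{two}
The minimum of $J$ over $\PT(\delta_0)$ is $m_*=(C-1)\tau^2/2$, and the minimisers are exactly $\PP^+$ and $\PP^-$.
\end{lem}
\begin{proof}
Let $\PP\in\PT(\delta_0)$. The martingale property of \eqref{Mxi} amounts to countably many identities, so after time $\tau$ it passes to the regular conditional laws given $\cF_\tau$. Thus the conditional law of $(X_{\tau+s}-X_\tau)_{s\le\tau}$ lies a.s.\ in $\mathfrak R$, and $\Gamma=\E^{\PP}[G\mid\cF_\tau]$ takes values in $[-1,1]$. Conditioning on $\cF_\tau$ gives
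\begin{equation}\label{excess}
\begin{aligned}
J(\PP)-m_*&=\E^{\PP}\int_0^\tau(\tau-t)\bigl(\rho(\theta^{\PP}_t)+1-u(\theta^{\PP}_t)\Gamma\bigr)\dd t\\
&\quad+\E^{\PP}\int_{2\tau}^1(t-2\tau)|\theta^{\PP}_t-\theta^0|_H\,\dd t .
\end{aligned}
\end{equation}
By \eqref{pen} this is nonnegative, and it vanishes at $\PP^\pm$.

Suppose that it vanishes at $\PP$. Then $\Gamma\in\{-1,1\}$ a.s., $\theta^{\PP}_t=\theta^\Gamma$ a.e.\ on $[0,\tau]$, and $\theta^{\PP}_t=\theta^0$ a.e.\ on $[2\tau,1]$. In particular $\Gamma=\limsup_nn\int_0^{1/n}u(\theta^{\PP}_t)\,\dd t$ a.s., so we may take $\Gamma$ to be $\cF_{0+}$-measurable. Conditionally on $\{\Gamma=\pm1\}$, the process $X|_{[0,\tau]}$ is therefore L\'evy with triplet $\theta^\pm$. If both events had positive probability, these two L\'evy laws would be carried by disjoint sets, contradicting $\theta^+\sim\theta^-$. Hence $\Gamma$ is constant. Lemma~\ref{expose}(2) now identifies the middle piece, and $\PP=\PP^+$ or $\PP=\PP^-$.
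\end{proof}

\begin{proof}[Proof of Theorem~\ref{counter}]
The terminal laws $\mu^\pm$ of $\PP^\pm$ have Fourier transforms
\[
\hat\mu^\pm(\xi)=e^{\tau\psi_\pm}\,r^\pm\,e^{(1-2\tau)\psi_0},
\]
which differ by Lemma~\ref{expose}(3). So $\mu_1=\frac12(\mu^++\mu^-)$ is neither $\mu^+$ nor $\mu^-$. By \eqref{mid} we have $\cV(\delta_0,\mu_1)=m_*$, and Lemma~\ref{two} gives \eqref{fail}. The value $V(\delta_0,\mu_1)$ is finite because $L$ is bounded.

\noindent\textit{Case (1):} The triplet $\theta^0$ also has a nonzero diffusion matrix or an infinite L\'evy measure. Its increments therefore have atomless laws \cite[Theorem~27.4]{Sato}. For $0<\varepsilon<\tau$, use $\theta^0$ on $[0,\varepsilon]$. Let $\sigma=\pm1$ record which of $X_{\varepsilon/2}$ and $X_\varepsilon-X_{\varepsilon/2}$ comes first in lexicographic order. By exchangeability, $\sigma$ is a fair sign independent of $X_\varepsilon$.

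Continue, with independent pieces given $\sigma$, using $\theta^\sigma$ on $[\varepsilon,\tau]$, $R^\sigma$ on $[\tau,2\tau]$, $\theta^\sigma$ on $[2\tau,2\tau+\varepsilon]$, and $\theta^0$ afterwards. Outside $[\tau,2\tau]$, the triplet $\theta^\sigma$ is used for a total time $\tau$, and $\theta^0$ for a total time $1-2\tau$. So $X_1$ has conditional law $\mu^\sigma$ given $\sigma$, and its law is exactly $\mu_1$. Since $\sigma$ is $\cF_\varepsilon$-measurable, these are the characteristics in the filtration of $X$, and $\Gamma=\sigma$. By \eqref{excess} the cost is $m_*+O(\varepsilon)$. Hence $V(\delta_0,\mu_1)=m_*$, and by \eqref{fail} it is not attained.

\noindent\textit{Case (2):} Suppose that $\PP^n\in\PT(\delta_0,\mu_1)$ and $J(\PP^n)\to m_*$. Write $\theta^n,\Gamma_n,\E^n$ for the corresponding objects, and let $\sigma_n\in\{-1,1\}$ be the sign of $\Gamma_n$, chosen arbitrarily at $0$. By \eqref{excess}, \eqref{pen} and the compactness of $\Theta\times[-1,1]$,
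\begin{equation}\label{conv}
\E^n\Bigl[|\Gamma_n-\sigma_n|+\int_0^\tau|\theta^n_t-\theta^{\sigma_n}|_H\,\dd t+\int_{2\tau}^1|\theta^n_t-\theta^0|_H\,\dd t\Bigr]\to0 .
\end{equation}
Fix $0<\varepsilon<\tau$. With probability at least $1-\Lambda\varepsilon$, the path vanishes on $[0,\varepsilon]$. On that event the average $\varepsilon^{-1}\int_0^\varepsilon u(\theta^n_t)\,\dd t$ is deterministic. By \eqref{conv}, its distance from $\sigma_n$ tends to $0$ in probability. Therefore
\[
\limsup_n\min\{\PP^n(\sigma_n=1),\PP^n(\sigma_n=-1)\}\le\Lambda\varepsilon .
\]
As $\varepsilon$ is arbitrary, there are a subsequence and a fixed sign $\sigma$ with $\PP^n(\sigma_n=\sigma)\to1$.

For $\theta\in\Theta$ and $s<t$, the martingale \eqref{Mxi} and $\operatorname{Re}\psi_\theta\le0$ give
\[
\bigl|\E^n[e^{i\xi\cdot X_t}]-e^{(t-s)\psi_\theta(\xi)}\E^n[e^{i\xi\cdot X_s}]\bigr|\le\E^n\int_s^t|\psi_{\theta^n_r}(\xi)-\psi_\theta(\xi)|\,\dd r .
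\]
By \eqref{conv}, the right-hand side tends to $0$ for $\theta=\theta^\sigma$ on $[0,\tau]$ and for $\theta=\theta^0$ on $[2\tau,1]$. For the middle piece, the compactness of $\PT(\delta_0)$ and Lemma~\ref{expose} show that $\E^R[e^{i\xi\cdot X_\tau}]\to r^\sigma$ whenever $\E^R[g]\to\sigma$ in $\mathfrak R$. Since $\Gamma_n\to\sigma$ in probability, we get $\E^n[e^{i\xi\cdot(X_{2\tau}-X_\tau)}\mid\cF_\tau]\to r^\sigma$ in probability. Combining the three intervals yields $\hat\mu_1(\xi)=\hat\mu^\sigma(\xi)$, a contradiction. Hence $V(\delta_0,\mu_1)>m_*$.
\end{proof}

\begin{rem}\label{brown}
For $\Theta=[-1,1]\times\{1\}\times\{0\}$ the construction can be made explicit:
\begin{gather*}
L(t,\omega,b)=(\tfrac13-t)^+\bigl(1-b\tanh(\omega_{2/3}-\omega_{1/3})\bigr)+(t-\tfrac23)^+|b|,\\
\mu_1=\tfrac12N(\tfrac23,1)+\tfrac12N(-\tfrac23,1).
\end{gather*}
Here $\tau=\frac13$. Since $\tanh$ is odd and strictly increasing, Lemma~\ref{expose}(2) holds for a multiple of $\tanh(\omega_\tau)$, with $R^\pm$ given by the drifts $\pm1$. The proofs of Lemma~\ref{two} and of Case~(1) then show that there is no optimiser. On continuous paths, this cost satisfies Assumptions~3.1--3.3 of~\cite{TT}.
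\end{rem}

\section{Strong convexity and the look-ahead threshold}\label{sec5}
The cost \eqref{cost} is affine along $[\theta^-,\theta^+]$ at the times when it anticipates. For a strongly convex cost, Jensen's inequality comes with a gain, which may absorb the loss caused by anticipation. We compare the two in the Kantorovich--Rubinstein type distance
\[
\|\theta-\theta'\|=\sup\bigl\{|\sL^\theta f(0)-\sL^{\theta'}f(0)|:f\in C_b^2(\R^d),\ |Df|\le1\bigr\}.
\]
It is lower semicontinuous on $\Theta\times\Theta$, and hence Borel.

\begin{ass}\label{AE}
There are $\theta^0\in\Theta$ and $\beta,\gamma<\infty$ such that $\|\theta-\theta^0\|\le\beta$ on $\Theta$. Moreover, any $\theta,\theta'\in\Theta$ satisfy $c'=c$, $F'=YF$ and $b'-b-\int h(Y-1)\,\dd F=cq$ for some function $Y>0$ and some $q\in\R^d$ with
\[
\chi^2(\theta'\mid\theta):=q\cdot cq+\int(Y-1)^2\,\dd F\le\gamma^2\|\theta-\theta'\|^2 .
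\]
\end{ass}
The basic examples, in dimension one, are a Brownian drift and a Poisson intensity:
\[
\Theta_B=\{\theta^v=(v,1,0):|v|\le1\},\qquad\Theta_P=\{\theta^v=(2+v)(h(1),0,\delta_1):|v|\le1\}.
\]
In both cases $\|\theta^v-\theta^{v'}\|=|v-v'|$, and Assumption~\ref{AE} holds with $\beta=\gamma=1$.

Fix $\kappa>0$, $K\ge0$ and $\delta\in(0,1]$, and write $t'=(t+\delta)\wedge1$.
\begin{ass}\label{AK}
For all $t,\omega,\theta,\theta'$ and $a\in[0,1]$,
\[
L(t,\omega,a\theta+(1-a)\theta')\le aL(t,\omega,\theta)+(1-a)L(t,\omega,\theta')-\tfrac\kappa2a(1-a)\|\theta-\theta'\|^2 .
\]
Whenever $\omega=\tilde\omega$ on $[0,t]$,
\[
|L(t,\omega,\theta)-L(t,\omega,\theta')-L(t,\tilde\omega,\theta)+L(t,\tilde\omega,\theta')|\le K\,|\omega_{t'}-\tilde\omega_{t'}|\,\|\theta-\theta'\| .
\]
\end{ass}

\begin{thm}\label{threshold}
\begin{itemize}
\item[(1)] Let $\Theta$ satisfy Assumptions~\ref{AT} and~\ref{AE}, and let $L$ satisfy Assumptions~\ref{AL} and~\ref{AK}. If
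\[
2K\delta\bigl(1+\beta\gamma\sqrt{2\delta}\bigr)\le\kappa,
\]
then the problem is well posed.
\item[(2)] Let $\Theta=\Theta_B$ or $\Theta=\Theta_P$. If $K\delta(2-\delta)>\kappa$, then there are a cost satisfying Assumptions~\ref{AL} and~\ref{AK} and a law $\mu_1$ with $V(\delta_0,\mu_1)<\infty$ for which \eqref{fail} holds.
\end{itemize}
\end{thm}
For $\Theta_B$ and $\Theta_P$, let $K_*$ be the supremum of the constants $K$ for which Assumptions~\ref{AL} and~\ref{AK} guarantee well-posedness. The theorem gives
\[
\frac1{1+\sqrt{2\delta}}\le\frac{2\delta K_*}{\kappa}\le\frac1{1-\delta/2}.
\]
The bounds agree as $\delta\to0$. We do not determine $K_*$ for fixed $\delta$.

\subsection{Well-posedness below the threshold}
Take a $\Theta$-system and put
\[
\eta_t=\|\theta_t-\hat\theta_t\|\le2\beta,\qquad e_t=\E\Bigl[\int_t^{t'}\eta_s^2\,\dd s\Bigm|\cG_t\Bigr]^{1/2},\qquad C_\delta=1+\beta\gamma\sqrt{2\delta}.
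\]
The next lemma bounds what the larger filtration knows about $X_{t'}$, in the Wasserstein distance $W_1$.

\begin{lem}\label{predict}
Under Assumption~\ref{AE}, for each $t<1$ there is an $\cF^X_t$-measurable random probability measure $k_t$ on $\R^d$, with finite first moment, such that
\[
W_1\bigl(\QQ(X_{t'}\in\cdot\mid\cG_t),\,k_t\bigr)\le C_\delta\sqrt\delta\,e_t\qquad\text{a.s.}
\]
\end{lem}
\begin{proof}
\noindent\textit{Changing the characteristics:} Choose predictable versions $(q_s,Y_s)$ of the quantities in Assumption~\ref{AE} for the pair $(\theta,\theta')=(\theta_s,\hat\theta_s)$. Let $\nu$ be the compensator of $\mu^X$. On $[t,t']$ define
\[
N=\int_t^\cdot q_s\cdot\dd X^c_s+\int_t^\cdot\!\!\int(Y_s-1)\,\dd(\mu^X-\nu),\qquad Z=\mathcal E(N)_{t'} .
\]
We have $\Delta N>-1$, and $\dd\langle N\rangle_s/\dd s=\chi^2(\hat\theta_s\mid\theta_s)$ is bounded. So $\mathcal E(N)$ is a strictly positive square-integrable martingale. The measure $\hat\QQ=Z\QQ$ agrees with $\QQ$ on $\cG_t$. By Girsanov's theorem, $X$ has $\mathbb G$-characteristics $\hat\theta$ on $(t,t']$ under $\hat\QQ$.

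Repeat this construction under $\hat\QQ$ to change $\hat\theta$ into the constant $\theta^0$, obtaining $\QQ^0=Z'\hat\QQ$. Since $\hat\theta$ is a predictable functional of $X$, all the integrands and integrators in this second step are adapted to $X$. Hence $Z'$ is a functional of $X|_{[0,t']}$. Under $\QQ^0$, the increments of $X$ on $[t,t']$ form a L\'evy process independent of $\cG_t$ \cite[Theorem~II.4.15]{JS}. Consequently, for bounded $f$,
\[
\E^{\hat\QQ}[f(X_{t'})\mid\cG_t]=\E^{\QQ^0}[f(X_{t'})/Z'\mid\cG_t]
\]
has an $\cF^X_t$-measurable version. We take $k_t=\hat\QQ(X_{t'}\in\cdot\mid\cG_t)$. Its first moment is finite by Assumption~\ref{AT}.

\noindent\textit{Entropy:} The formula for the stochastic exponential and the inequality $y-1-\log y\le(y-1)^2/y$ give
\begin{align*}
\E[-\log Z\mid\cG_t]&=\E\Bigl[\int_t^{t'}\Bigl(\tfrac12q_s\cdot cq_s+\int(Y_s-1-\log Y_s)\,\dd F_s\Bigr)\dd s\Bigm|\cG_t\Bigr]\\
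&\le\E\Bigl[\int_t^{t'}\chi^2(\theta_s\mid\hat\theta_s)\,\dd s\Bigm|\cG_t\Bigr]\le\gamma^2e_t^2 .
\end{align*}
By the conditional form of Pinsker's inequality, $\E[\,|Z-1|\mid\cG_t]\le\sqrt2\,\gamma e_t$.

\noindent\textit{Comparison:} Let $f\in C_b^\infty$ with $|Df|\le1$. Let $w$ solve $\partial_sw+\sL^{\theta^0}w=0$ with $w(t',\cdot)=f$. Each $w(s,\cdot)$ is the convolution of $f$ with a probability measure, so it is smooth and $1$-Lipschitz. Thus
\[
S=\int_t^{t'}(\sL^{\hat\theta_s}-\sL^{\theta^0})w(s,X_s)\,\dd s\qquad\text{satisfies}\qquad|S|\le\beta\delta .
\]
Apply Dynkin's formula under $\QQ$ and under $\hat\QQ$, and subtract:
\[
\E[f(X_{t'})\mid\cG_t]-\int f\,\dd k_t=\E\Bigl[\int_t^{t'}(\sL^{\theta_s}-\sL^{\hat\theta_s})w(s,X_s)\,\dd s+(1-Z)S\Bigm|\cG_t\Bigr].
\]
The right-hand side is at most $\sqrt\delta\,e_t+\sqrt2\,\beta\gamma\delta\,e_t=C_\delta\sqrt\delta\,e_t$. Taking the supremum over a countable family of such $f$ that determines $W_1$ proves the lemma.
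\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}(1)]
We verify \eqref{PI}. Fix $t<1$ with $\hat\theta_t=\E[\theta_t\mid\cF^X_t]$. Let $X^y$ be the path equal to $X_{\cdot\wedge t}$ before $t'$ and to $y$ from $t'$ on. Define the $\cF^X_t$-measurable random functions
\[
\ell(y,\theta)=L(t,X^y,\theta)-L(t,X^y,\theta^0),\qquad\bar\ell(\theta)=\int\ell(y,\theta)\,k_t(\dd y).
\]
By Assumption~\ref{AK}, $\ell(\cdot,\theta)-\ell(\cdot,\theta')$ is Lipschitz with constant $K\|\theta-\theta'\|$, and
\[
D_t:=L(t,X,\theta_t)-L(t,X,\hat\theta_t)=\ell(X_{t'},\theta_t)-\ell(X_{t'},\hat\theta_t).
\]
We also have $\ell(y,\theta)\ge-L(t,X_{\cdot\wedge t},\theta^0)-K\beta|y-X_t|$. So $\bar\ell$ is finite, lower semicontinuous by Fatou's lemma, and $\kappa$-strongly convex.

Work first on the event $B_n=\{L(t,X_{\cdot\wedge t},\theta^0)+L(t,X_{\cdot\wedge t},\hat\theta_t)\le n\}\in\cF^X_t$, where the negative parts of all the terms below are integrable. Since $\theta_t$ and $\hat\theta_t$ are $\cG_t$-measurable, Lemma~\ref{predict} gives
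\[
\E[D_t\mid\cG_t]\ge\bar\ell(\theta_t)-\bar\ell(\hat\theta_t)-KC_\delta\sqrt\delta\,\eta_te_t .
\]
Apply Jensen's inequality to $\bar\ell(a\theta_t+(1-a)\hat\theta_t)$, use strong convexity, divide by $a$, and let $a\downarrow0$. This yields
\[
\E[\bar\ell(\theta_t)\mid\cF^X_t]\ge\bar\ell(\hat\theta_t)+\tfrac\kappa2\E[\eta_t^2\mid\cF^X_t].
\]
Integrating both inequalities over $B_n$ and letting $n\to\infty$, we obtain
\[
\E[L(t,X,\theta_t)]\ge\E[L(t,X,\hat\theta_t)]+\tfrac\kappa2\E[\eta_t^2]-KC_\delta\sqrt\delta\,\E[\eta_te_t].
\]
By Fubini's theorem, $\int_0^1\E[e_t^2]\,\dd t\le\delta\int_0^1\E[\eta_t^2]\,\dd t$. The Cauchy--Schwarz inequality therefore gives
\[
\E\int_0^1L(t,X,\theta_t)\,\dd t\ge J(\PP)+\Bigl(\frac\kappa2-KC_\delta\delta\Bigr)\E\int_0^1\eta_t^2\,\dd t\ge J(\PP),
\]
and Proposition~\ref{reduce} applies.
\end{proof}

\subsection{Failure above the threshold}
We choose a cost whose expectation is a ferromagnetic quadratic form in the control. Above the threshold its minimisers break the symmetry $v\mapsto-v$, and they do so from time $0$.

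\begin{proof}[Proof of Theorem~\ref{threshold}(2)]
\noindent\textit{The cost:} For $\Theta_B$ put $m=0$ and $\nabla f=f'$. For $\Theta_P$ put $m=2$ and $\nabla f=f(\cdot+1)-f$. In both cases $\sL^{\theta^v}=\sL^{\theta^0}+v\nabla$. Write $\bar\omega_t=\omega_t-mt$ and $\theta^{\PP}_t=\theta^{v_t}$, so that $\bar X-\int_0^\cdot v_s\,\dd s$ is a martingale under $\PP\in\PT(\delta_0)$.

Let $\Phi(y)=\sqrt{1+y^2}$, and let $w(r,x)=\E[\Phi(x+\bar X_r)]$ under the L\'evy law with triplet $\theta^0$ started at $0$. Then $|\nabla w|\le1$. Set
\[
U_t(\omega)=\bar\omega_{t'}-\bar\omega_t,\qquad\Xi_s(\omega)=\int_{(s-\delta)^+}^s\nabla w(t'-s,\bar\omega_s-\bar\omega_t)\,\dd t .
\]
The process $\Xi$ is adapted and $|\Xi|\le1$. Define
\[
L(t,\omega,\theta^v)=\tfrac\kappa2v^2+K\bigl(\Phi(U_t)-vU_t\bigr)+K(1-v\,\Xi_t).
\]
This cost is nonnegative and satisfies Assumption~\ref{AK}. It is continuous in $(\omega,v)$ unless $\omega$ jumps at $t$ or at $t+\delta$, so it also satisfies Assumption~\ref{AL}.

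The term $\Phi(U_t)$ serves only to make the cost nonnegative, and $\Xi$ cancels its effect. Indeed, Dynkin's formula gives
\[
\E^{\PP}[\Phi(U_t)]=w(t'-t,0)+\E^{\PP}\int_t^{t'}v_s\nabla w(t'-s,\bar X_s-\bar X_t)\,\dd s .
\]
So $\E^{\PP}\int_0^1(\Phi(U_t)-v_t\Xi_t)\,\dd t$ does not depend on $\PP$. Moreover $\E^{\PP}[v_tU_t]=\E^{\PP}[v_t\int_t^{t'}v_s\,\dd s]$. Hence, for a constant $C_0$,
\[
J(\PP)=C_0+\E^{\PP}[\mathcal Q(v)],\qquad\mathcal Q(v)=\frac\kappa2\int_0^1v_t^2\,\dd t-\frac K2\iint_{|s-t|<\delta}v_sv_t\,\dd s\,\dd t,
\]
where $s,t$ range over $[0,1]$.

\noindent\textit{Minimisers of $\mathcal Q$:} The double integral is weakly continuous on bounded subsets of $L^2$. So $\mathcal Q$ attains its minimum over $\{|v|\le1\}$, and
\[
\min\mathcal Q\le\mathcal Q(1)=\tfrac12\bigl(\kappa-K\delta(2-\delta)\bigr)<0 .
\]
The first-order condition for a minimiser $v$ says that $v_t$ is the projection of $\frac K\kappa\int_{|s-t|<\delta}v_s\,\dd s$ onto $[-1,1]$ for a.e.\ $t$. Thus $v$ has a continuous version, for which this holds at every $t$. Since $\mathcal Q(|v|)\le\mathcal Q(v)$, the same identity holds for $|v|$. If $v$ vanished at one point, it would therefore vanish on the $\delta$-neighbourhood of that point, and so on all of $[0,1]$. This contradicts $\min\mathcal Q<0$. Hence every minimiser is strictly positive or strictly negative throughout $[0,1]$.

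\noindent\textit{The marginal:} Fix a minimiser $v^*$. Let $\PP^\pm$ correspond to the deterministic controls $\pm v^*$, and let $\mu_1$ be the average of their terminal laws. Then $\mu_1$ has mean $m$, the value $V(\delta_0,\mu_1)$ is finite, and \eqref{mid} gives $\cV(\delta_0,\mu_1)=C_0+\min\mathcal Q$.

Suppose that $\PP\in\PT(\delta_0)$ has this cost. Its control is then a.s.\ a minimiser of $\mathcal Q$, whose sign is $\cF_{0+}$-measurable. If both signs had positive probability, conditioning on them would give two mutually singular elements of $\PT(\delta_0)$. This is impossible: by the change of measure used in Lemma~\ref{predict}, every element of $\PT(\delta_0)$ is equivalent to the L\'evy law with triplet $\theta^0$. So the sign is constant, and $\E^{\PP}[X_1]-m=\E^{\PP}\int_0^1v_t\,\dd t\ne0$. Therefore $\PP\notin\PT(\delta_0,\mu_1)$, which proves \eqref{fail}.
\end{proof}

\section{Applications of the criterion}\label{sec6}
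Condition \eqref{equiv} makes Theorem~\ref{main} easy to apply. We first record what holds for every $\Theta$, and then treat continuous and pure jump models.

\subsection{Adapted costs and volatility costs}
Equivalent triplets have the same diffusion matrix, so $\pi(b,c,F)=c$ is always identifiable.
\begin{cor}
Let $\Theta$ satisfy Assumption~\ref{AT}. The problem is well posed for every cost $L_0(t,\omega,b,c,F)+L_1(t,\omega,c)$ such that $L_0,L_1$ satisfy Assumption~\ref{AL} and $L_0$ is adapted.
\end{cor}
In particular, Theorems~2.5 and~2.6 of~\cite{HL} are valid for the Markovian costs and for the costs $G(\omega)$ considered there.

\subsection{Continuous semimartingales}
\begin{cor}
Let $\Theta\subseteq\R^d\times\mathbb S^d_+\times\{0\}$ be nonempty, compact and convex. If $\Theta$ contains $(b,c,0)$ and $(b',c,0)$ with $0\ne b'-b\in c\R^d$, then some bounded continuous cost has no optimiser for some feasible marginals. Otherwise the problem is well posed for every cost satisfying Assumption~\ref{AL}.
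\end{cor}
\begin{proof}
By \eqref{equiv}, these are exactly the pairs of distinct equivalent triplets, and they have $c\ne0$. Apply Theorems~\ref{main} and~\ref{counter}(1).
\end{proof}
For bounded controls, arbitrary anticipation is thus harmless in deterministic transport ($c=0$) and in continuous martingale transport ($b=0$). It can destroy existence in problems of Schr\"odinger type, where $c$ is the identity and the drift is controlled.

\subsection{Pure jump semimartingales}
In this subsection $h$ is odd and $0<\alpha<2$.
\begin{cor}
\begin{itemize}
\item[(1)] Let $\Theta$ consist of the triplets $(b,0,F_\Sigma)$, where $F_\Sigma=\mathbf 1_{(0,1]}(r)\,r^{-1-\alpha}\dd r\,\Sigma(\dd\phi)$ in polar coordinates. Let $(b,\Sigma)$ range over a nonempty compact convex set of drifts and finite measures on the sphere, the latter with the weak topology. Then the problem is well posed for every cost satisfying Assumption~\ref{AL}.
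\item[(2)] Let $d=1$, $0<\alpha'<\alpha$, and
\[
\Theta=\bigl\{\bigl(0,0,(|z|^{-1-\alpha}+a|z|^{-1-\alpha'})\mathbf 1_{\{|z|\le1\}}\dd z\bigr):0\le a\le1\bigr\}.
\]
The problem is well posed for every cost satisfying Assumption~\ref{AL} if and only if $\alpha'\ge\alpha/2$. If $\alpha'<\alpha/2$, some bounded continuous cost has no optimiser for some feasible marginals.
\end{itemize}
\end{cor}
\begin{proof}
Both sets satisfy Assumption~\ref{AT}. In (1), the density $Y$ depends only on $\phi$, and $\int_0^1r^{-1-\alpha}\dd r=\infty$. So \eqref{equiv} forces $\Sigma=\Sigma'$, and then $b=b'$.

In (2), two distinct values of $a$ give $|\sqrt Y-1|\asymp|z|^{\alpha-\alpha'}$. The first integral in \eqref{equiv} is therefore finite exactly when $\alpha>2\alpha'$, and the drift condition then holds by symmetry. Apply Theorems~\ref{main} and~\ref{counter}(1).
\end{proof}
The exponent $\alpha/2$ is the boundary found in \cite[Theorem~1]{AJ} for identifying a second Blumenthal--Getoor index from an observed path. In this model it also decides whether optimal transport plans exist for all anticipating costs.

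\end{document}
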